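\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Persistent Flows and Consensus under a Weighted Balance Condition with Unbounded Non-Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time averaging among $N$ agents whose self-weights are bounded away from zero. Under arc-balance, cut-balance or approximate reciprocity, consensus is known to be decided by the persistent graph. We replace these conditions by a one-sided balance condition in which the agents, ranked in a fixed order, carry time-varying weights called statuses. The ratio of each status to the preceding one must have bounded variation but may vanish at any speed, so non-reciprocity can be unbounded. For such networks we prove that consensus holds if and only if every agent but the first can receive an unbounded flow from the agents ranked above it, in a network with storage built from the given data. We also bound the convergence time and find the dimension of the set of late initial states that lead to consensus. Equal statuses give back the persistent graph criterion. Finally, we show that bounded variation, up to constant factors, is exactly the regularity of the statuses that the flow criterion requires, and that the doubly exponential dependence of the time bound on $N$ is unavoidable in this class.
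\end{abstract}

\section{Introduction}

Repeated averaging over a changing network is a standard model of opinion formation and a building block of distributed algorithms. The agents can agree only if the persistent graph, formed by the arcs of infinite total weight, has a directed spanning tree. This condition becomes sufficient when the interactions are suitably balanced. Hendrickx and Tsitsiklis \cite{HT} showed this for cut-balance, which compares the influence in the two directions across each cut. Shi and Johansson \cite{SJ} showed it for arc-balance, which compares any two persistent arcs. Martin and Hendrickx \cite{MH} allowed cut-balance to be non-instantaneous in continuous time. Xia, Shi, Meng, Cao and Johansson \cite{Xia}, whose paper is our starting point, proved in discrete time that it suffices to impose either condition on windows of a fixed length. See \cite{PCC} for a survey.

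The closest later result is due to Parasnis, Franceschetti and Touri \cite{PFT}. Their approximate reciprocity is cut-balance on all time intervals up to an additive constant. For self-weights bounded away from zero, they proved that it characterizes the class $\mathcal P^*$ of chains with a uniformly positive absolute probability sequence. In that class consensus is completely understood \cite{TN14,BM}.

Less is known when the imbalance is unbounded. Martin and Girard \cite{MG} gave a sufficient condition in continuous time, which requires the imbalance to grow slowly. In the theory of simulated annealing, exact criteria are known for forward products whose entries are comparable to fixed powers of one small parameter \cite{Ha,Ts,NP}; this excludes freely switching links. Sufficient conditions for merging have also been obtained from monotone invariant measures \cite{Mo}.

This paper gives an exact criterion for a class of networks in which links may switch freely and the imbalance may grow at any speed. We keep the lower bound on the self-weights. Each agent is given a time-varying status, in a fixed order and with ratios of bounded variation, and the influence it receives is multiplied by its status. Balance is required only of these weighted quantities, only in one direction, and only up to an additive constant. The class contains the cut-balanced networks of \cite{Xia}, their arc-balanced networks whose persistent graph has a spanning tree, and the approximately reciprocal networks of \cite{PFT}. In the larger class the persistent graph no longer decides consensus. We show that a maximum flow does, in which an agent of low status can relay influence but can store only a small amount of it.

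Several ingredients come from earlier work. Flows over time go back to Ford and Fulkerson \cite{FF}. The dual objects, time-varying cuts, appear in the absolute infinite flow property \cite{TN12} and in the jets of \cite{BM}. Summable variation of stationary distributions is a classical hypothesis for nonhomogeneous Markov chains \cite{IM}. We sample the system once per window as in \cite{Xia}. The main new tool is a Lyapunov function built from an explicit submodular function. It plays the role of the weighted sums of sorted states in \cite{HT,MG}, and its estimates hold uniformly in the statuses.

Section \ref{se:problem} states the assumptions and the two main theorems. Section \ref{se:proof1} proves the flow criterion, and Section \ref{se:proof2} proves its sharpness. Section \ref{se:discussion} compares it with the earlier conditions on an example, and Section \ref{se:conclusion} concludes.

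\section{Problem Formulation and Main Results}\label{se:problem}

\subsection{Problem Formulation}

The agents form the set $\V=\{1,\dots,N\}$, $N\ge2$. From an initial time $t_0\ge0$ on, their states $x(t)\in\mathbb R^N$ obey
\begin{equation}\label{eq:sys}
x(t+1)=A(t)x(t),\qquad A(t)=[a_{ij}(t)].
\end{equation}

\begin{assumption}\label{ass:1}
Each $A(t)$ is nonnegative with unit row sums, and there is $\eta\in(0,1)$ such that $a_{ii}(t)\ge\eta$ for all $i$ and $t$.
\end{assumption}

The \emph{persistent graph} $\mathbb G_p$ has an arc $(j,i)$, $j\neq i$, whenever $\sum_t a_{ij}(t)=\infty$. We say that \emph{global consensus} holds if, for every $t_0$ and every $x(t_0)$, all states converge to a common limit. The largest state never increases and the smallest never decreases. Hence
\[
\Psi(t)=\max_i x_i(t)-\min_i x_i(t)
\]
is non-increasing, and a trajectory reaches consensus exactly when $\Psi(t)\to0$.

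We write $\V_l=\{l,\dots,N\}$, $\V_{N+1}=\emptyset$, $\bar S=\V\setminus S$ and $s^+=\max\{s,0\}$. For a vector $g$ we put $g_S=\sum_{i\in S}g_i$. The indicator vector of $S$ is $\one_S$, and $\one=\one_\V$. Inequalities, absolute values and positive parts of vectors are taken entrywise.

\subsection{Balance Conditions}

Fix an integer $L\ge1$. The $k$-th \emph{window} consists of the times $kL,\dots,kL+L-1$, and we put $w_{ij}(k)=\sum_{t=kL}^{kL+L-1}a_{ij}(t)$. A \emph{status sequence} is a sequence of vectors $\mu(k)$, $k\ge0$, with
\begin{equation}\label{eq:order}
\mu_1(k)=\mu_2(k)\ge\mu_3(k)\ge\dots\ge\mu_N(k)=1 .
\end{equation}
The weighted influence received by a group $S$ during window $k$ is
\[
Q_k(S)=\sum_{i\in S,\,j\notin S}\mu_i(k)\,w_{ij}(k).
\]

\begin{assumption}[Weighted balance]\label{ass:2}
There are $K\ge1$ and $\beta\ge0$ such that, for every nonempty $S\subseteq\V_2$ and all $0\le p<q$,
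\begin{equation}\label{eq:balance}
\sum_{k=p}^{q-1}Q_k(\bar S)\le K\sum_{k=p}^{q-1}Q_k(S)+\beta .
\end{equation}
\end{assumption}

\begin{assumption}[Bounded variation]\label{ass:3}
We have $\nu:=\sum_{k\ge0}\nu_k<\infty$, where
\[
\nu_k=\sum_{i=2}^{N-1}\left|\frac{\mu_{i+1}(k+1)}{\mu_i(k+1)}-\frac{\mu_{i+1}(k)}{\mu_i(k)}\right| .
\]
\end{assumption}

Assumption \ref{ass:3} holds with $\nu\le N-2$ whenever each ratio $\mu_{i+1}/\mu_i$ is monotone, however fast it decays. The equality $\mu_1=\mu_2$ is only a normalization: $\mu_1$ occurs only on the left of \eqref{eq:balance}, so a larger value can always be lowered to $\mu_2$.

\begin{remark}\label{rem:old}
With $\mu(k)\equiv\one$, Assumption \ref{ass:3} is trivial and Assumption \ref{ass:2} covers the earlier conditions.
\begin{itemize}
\item Balance Condition II of \cite{Xia} (cut-balance on every interval of length $L$) gives \eqref{eq:balance} with $\beta=0$.
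\item Approximate reciprocity \cite{PFT} is \eqref{eq:balance} with $L=1$, imposed on all $S\subseteq\V$.
\item Balance Condition I of \cite{Xia} gives $w_{i'j'}(k)\le K_0w_{ij}(k)$ for any two persistent arcs $(j,i)$ and $(j',i')$. Suppose that $\mathbb G_p$ has a directed spanning tree, as consensus requires, and label its root $1$. Every nonempty $S\subseteq\V_2$ is then entered by a persistent arc. So \eqref{eq:balance} holds with $K=N^2K_0$ and with $\beta$ the total weight of the non-persistent arcs.
\end{itemize}
\end{remark}

\subsection{Main Results}

Fix an agent $l\ge2$ and integers $0\le p<q$. Form a network on the vertices $(i,k)$, $i\in\V$, $p\le k<q$, with two kinds of arcs:
\begin{itemize}
\item transmission arcs $(j,k)\to(i,k)$, $j\ne i$, of capacity $\mu_i(k)w_{ij}(k)/\mu_l(k)$;
\item storage arcs $(i,k)\to(i,k+1)$, of capacity $\mu_i(k)/\mu_l(k)$.
\end{itemize}
Let $f_l(p,q)$ be the maximum flow from the vertices $(j,k)$ with $j<l$ to the vertices $(l,k)$. By the max-flow min-cut theorem,
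\begin{equation}\label{eq:cut}
f_l(p,q)=\min\sum_{k=p}^{q-1}\frac{Q_k(S_k)+\mu_{S_{k+1}\setminus S_k}(k)}{\mu_l(k)},
\end{equation}
where the minimum is over all $S_p,\dots,S_q$ with $l\in S_k\subseteq\V_l$.

\begin{definition}
Agent $l\ge2$ \emph{receives a persistent flow} if $f_l(0,q)\to\infty$ as $q\to\infty$. An interval of windows $[p,q)$ is a \emph{round} if $f_l(p,q)\ge1$ for every $l\ge2$.
\end{definition}

By \eqref{eq:cut}, $f_l(p,q)$ is non-decreasing in $q$ and $f_l(0,q)\le f_l(p,q)+pNL$. So a persistent flow is unbounded from every starting window. The convergence bound uses the constants
\begin{gather*}
\gamma=\eta^L,\qquad \Lambda=N+KL+\beta,\qquad K_*=K(\Lambda/\eta)^{L-1},\qquad \beta_*=\beta\Lambda^{L-1},\\
E=\exp(4\beta_*/\gamma),\qquad \rho=10K_*E/\gamma,\qquad
n_*=\big\lceil(2+\nu)N^N\rho^{2^{N+1}}\big\rceil .
\end{gather*}
For $L=1$ and $\beta=0$ we simply have $\rho=10K/\eta$.

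\begin{theorem}\label{thm:1}
Let Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3} hold.
\begin{enumerate}
\item[(i)] Global consensus holds if and only if each of the agents $2,\dots,N$ receives a persistent flow.
\item[(ii)] Let $0<\epsilon<1$ and $t_0\le pL$. If $[p,q)$ contains $n_*\lceil\log_2\epsilon^{-1}\rceil$ disjoint rounds, then $\Psi(t)\le\epsilon\Psi(t_0)$ for all $t\ge qL$.
\item[(iii)] Suppose that exactly $r$ of the agents $2,\dots,N$ do not receive a persistent flow. Then the states $x(t_0)$ that lead to consensus form a subspace of codimension at most $r$. The codimension equals $r$ for all sufficiently large $t_0$.
\end{enumerate}
\end{theorem}

For equal statuses the flow condition reduces to the familiar one. By Remark \ref{rem:old}, the following special case already yields consensus in every situation where Theorems 1(i) and 2(i) of \cite{Xia} or approximate reciprocity do.

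\begin{corollary}\label{cor}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold with $\mu(k)\equiv\one$. Then global consensus holds if and only if $\mathbb G_p$ has a directed spanning tree.
\end{corollary}

The second theorem concerns the sharpness of Assumption \ref{ass:3} and of $n_*$. Call two positive sequences \emph{comparable} if their quotient is bounded above and away from zero. For sequences of vectors this is required of each entry.

\begin{theorem}\label{thm:2}
Let $N\ge3$.
\begin{enumerate}
\item[(i)] Fix $L$ and a status sequence $\mu$. The equivalence in Theorem \ref{thm:1}(i) holds for all networks satisfying Assumptions \ref{ass:1} and \ref{ass:2} with this $\mu$ if and only if $\mu$ is comparable to a status sequence satisfying Assumption \ref{ass:3}.
\item[(ii)] For every $K\ge1$ there are a constant status sequence, a network satisfying Assumptions \ref{ass:1} and \ref{ass:2} with $\eta=1/2$, $L=1$, $\beta=0$ and this $K$, and a trajectory for which $\Psi$ still exceeds $\Psi(0)/2$ after $\lfloor K^{2^{N-3}}/4\rfloor$ disjoint rounds.
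\end{enumerate}
\end{theorem}

For the parameters of Theorem \ref{thm:2}(ii) we have $n_*=\lceil 2N^N(20K)^{2^{N+1}}\rceil$. Thus the exponent of $K$ in $n_*$ is optimal within a factor of $16$.

\section{Proof of Theorem \ref{thm:1}}\label{se:proof1}

We construct a Lyapunov function and derive from it a dissipation inequality at the scale of each agent (Lemma \ref{lm:diss}). All three parts of the theorem follow from that inequality.

\subsection{Key Lemmas}

Put $y(k)=x(kL)$ and $B(k)=[b_{ij}(k)]=A(kL+L-1)\cdots A(kL)$, so that $y(k+1)=B(k)y(k)$. Define
\[
R_k(S)=\sum_{i\in S,\,j\notin S}\mu_i(k)\,b_{ij}(k).
\]
The first lemma is a weighted form of Lemmas 3 and 4 of \cite{Xia}. It is proved in Appendix A.

\begin{lemma}\label{lm:sample}
For all $i$, $k$ and $S\subseteq\V$, we have $b_{ii}(k)\ge\gamma$ and
$\eta^{L-1}Q_k(S)\le R_k(S)\le\Lambda^{L-1}Q_k(S)$.
\end{lemma}

For nonempty $S\subseteq\V_2$, we record the influence of $S$ that has not yet been returned by
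\[
d_k(S)=\max_{0\le p\le k}\ \sum_{m=p}^{k-1}\big(R_m(\bar S)-K_*R_m(S)\big).
\]
This definition, Lemma \ref{lm:sample} and \eqref{eq:balance} give
\begin{equation}\label{eq:debt}
0\le d_k(S)\le\beta_*,\qquad d_{k+1}(S)\ge d_k(S)+R_k(\bar S)-K_*R_k(S).
\end{equation}
Set $\psi_k(S)=\exp(4d_k(S)/\gamma)\in[1,E]$ and $\psi_k(\emptyset)=0$.

Now let $\mu$ be any vector ordered as in \eqref{eq:order}. For $S\subseteq\V$ define
\[
\lambda(S)=\rho^{-\sum_{j\in S}2^{N-j}},\qquad
G_\mu(S)=\sum_{i\notin S}\mu_i\,\lambda(S\cup\V_{i+1}),\qquad
F_\mu(S)=G_\mu(\emptyset)-G_\mu(S).
\]
For $S\subseteq\V_2$ define also $F_{\mu,k}(S)=F_\mu(S)-\psi_k(S)\lambda(S)$. Note that $\lambda(S)$ decreases as $S$ grows. We abbreviate $S\cup\{i\}$ to $S+i$.

\begin{lemma}\label{lm:sub}
We have $0\le G_\mu(S)\le2\mu_1\lambda(S)$ and, for $i\notin S$,
\begin{equation}\label{eq:marg}
\rho\,\mu_i\lambda(S+i)\le F_\mu(S+i)-F_\mu(S)\le2\mu_i\lambda(S).
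\end{equation}
On the subsets of $\V_2$, the function $F_{\mu,k}$ is non-decreasing and submodular. It satisfies $F_{\mu,k}(\emptyset)=0$ and $F_{\mu,k}(\{i\})\ge\mu_i\lambda(\{i\})$.
\end{lemma}

\begin{proof}
The sets $S\cup\V_{j+1}$, $j\notin S$, are distinct supersets of $S$. Their $\lambda$-values are therefore distinct numbers of the form $\rho^{-m}\lambda(S)$ with integers $m\ge0$. Since $\rho\ge2$,
\begin{equation}\label{eq:geom}
\sum_{j\notin S}\lambda(S\cup\V_{j+1})\le2\lambda(S).
\end{equation}
This gives the bound on $G_\mu$. In $G_\mu(S)-G_\mu(S+i)$ the terms with index $j<i$ cancel, so
\[
F_\mu(S+i)-F_\mu(S)=\mu_i\lambda(S\cup\V_{i+1})
+\sum_{j>i,\,j\notin S}\mu_j\big[\lambda(S\cup\V_{j+1})-\lambda((S+i)\cup\V_{j+1})\big].
\]
The upper bound in \eqref{eq:marg} follows from $\mu_j\le\mu_i$ and \eqref{eq:geom}. For the lower bound, drop the nonnegative sum and use $\sum_{j>i}2^{N-j}=2^{N-i}-1$.

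Let $\Delta_i(S)=(F_{\mu,k}(S+i)-F_{\mu,k}(S))/\mu_i$. As $\mu_i\ge1$, \eqref{eq:marg} gives
\[
(\rho-E)\lambda(S+i)\le\Delta_i(S)\le(2+E)\lambda(S).
\]
Since $\rho-E\ge2+E$, we obtain monotonicity, the bound on $F_{\mu,k}(\{i\})$, and $\Delta_i(S)\ge\Delta_j(S+i)$ for distinct $i,j\in\V_2\setminus S$. The second difference
$s=F_{\mu,k}(S+i)+F_{\mu,k}(S+j)-F_{\mu,k}(S)-F_{\mu,k}(S+i+j)$ satisfies
\[
\frac{s}{\mu_i}+\frac{s}{\mu_j}=\Delta_i(S)-\Delta_i(S+j)+\Delta_j(S)-\Delta_j(S+i)\ge0 .
\]
Hence $s\ge0$, which is submodularity.
\end{proof}

Our Lyapunov function is $U_{\mu,k}(z)=\max\{g^Tz:g\in\mathcal P_{\mu,k}\}$, where
\[
\mathcal P_{\mu,k}=\big\{g\in\mathbb R^N:\ g\ge0,\ g_\V=G_\mu(\emptyset),\ g_S\le F_{\mu,k}(S)\text{ for all }S\subseteq\V_2\big\}.
\]
Edmonds' greedy theorem \cite{Ed} states that, for a non-decreasing submodular $F$ with $F(\emptyset)=0$, the maximum of $g^Tc$ over $\{g\ge0:g_S\le F(S)\text{ for all }S\}$ is $\int_0^\infty F(\{i:c_i>\theta\})\,d\theta$. Since $F_{\mu,k}(\V_2)\le G_\mu(\emptyset)$, the constraint $g_1\ge0$ in $\mathcal P_{\mu,k}$ is redundant. Eliminating $g_1$, we find
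\begin{equation}\label{eq:U}
U_{\mu,k}(z)=G_\mu(\emptyset)z_1+\int_{z_1}^\infty F_{\mu,k}(S^\theta)\,d\theta,\qquad S^\theta=\{i:z_i>\theta\}.
\end{equation}

\begin{lemma}\label{lm:step}
For $\mu=\mu(k)$ and every $z\in\mathbb R^N$,
\[
U_{\mu,k+1}(B(k)z)\le U_{\mu,k}(z)-\int_{z_1}^\infty\lambda(S^\theta)\big(R_k(S^\theta)+R_k(\bar S^\theta)\big)\,d\theta .
\]
\end{lemma}

\begin{proof}
Take $g\in\mathcal P_{\mu,k+1}$ and put $g'=B(k)^Tg$. Then $g'\ge0$ and $g'_\V=G_\mu(\emptyset)$, so
$g^TB(k)z\le G_\mu(\emptyset)z_1+\int_{z_1}^\infty g'_{S^\theta}\,d\theta$.
Fix a nonempty $S\subseteq\V_2$ and write
\[
\lambda=\lambda(S),\quad u=R_k(\bar S),\quad v=R_k(S),\quad
\sigma=\frac{F_\mu(S)-g_S}{\lambda},\quad \sigma'=\frac{F_\mu(S)-g'_S}{\lambda}.
\]
We know that $\sigma\ge\psi_{k+1}(S)$. By \eqref{eq:U}, it suffices to show that
\begin{equation}\label{eq:goal}
\sigma'\ge\psi_k(S)+u+v .
\end{equation}

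\emph{Step 1: the entries of $g$.} Let $J\subseteq\bar S$. If $1\notin J$, then \eqref{eq:marg} gives
$g_J\le F_\mu(S\cup J)-g_S\le\lambda(2\mu_J+\sigma)$. If $1\in J$, the same bound holds because
$g_J\le g_{\bar S}=G_\mu(S)+\lambda\sigma\le\lambda(2\mu_1+\sigma)$. For $J\subseteq S$, \eqref{eq:marg} gives
$g_J\ge g_S-F_\mu(S\setminus J)\ge\lambda(\rho\mu_J-\sigma)$. Choosing $J$ to be the set of indices of the positive terms, we get
\begin{equation}\label{eq:dev}
\sum_{i\notin S}(g_i/\lambda-2\mu_i)^+\le\sigma,\qquad
\sum_{i\in S}(\rho\mu_i-g_i/\lambda)^+\le\sigma .
\end{equation}

\emph{Step 2: the change of $g_S$.} Put
\[
a=\max_{i\notin S}\sum_{j\in S}b_{ij}(k),\qquad
\ell=\frac1\lambda\sum_{i\in S,\,j\notin S}g_ib_{ij}(k)\ge0 .
\]
We have $\sigma'=\sigma-\lambda^{-1}\sum_{i\notin S,\,j\in S}g_ib_{ij}(k)+\ell$. Since $\mu_i\ge1$ and $b_{ii}(k)\ge\gamma$, we have $a\le\min\{1-\gamma,u\}$, and $\sum_{j\notin S}b_{ij}(k)\le\min\{1,v\}$ for $i\in S$. Hence \eqref{eq:dev} yields
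\[
\sigma'\ge(1-a)\sigma-2u+\ell,\qquad \ell\ge\rho v-\sigma\min\{1,v\}.
\]

\emph{Step 3: the case $\sigma\ge\rho/2$.} Using $\ell\ge\frac\gamma2\ell\ge\frac\gamma2(\rho v-\sigma)$, we get
\[
\sigma'\ge\tfrac\gamma2\sigma+\tfrac\gamma2\rho v-2u\ge2E+5K_*v-2u .
\]
By \eqref{eq:debt}, $3u\le3K_*v+3\beta_*\le3K_*v+E$. Thus $\sigma'\ge E+u+v$, which implies \eqref{eq:goal}.

\emph{Step 4: the case $\sigma<\rho/2$.} Now $\ell\ge\rho v/2=5K_*Ev/\gamma$. Moreover $\ln(1-a)\ge-a/(1-a)\ge-u/\gamma$. By \eqref{eq:debt} and the inequality $\exp s\ge1+s$,
\[
(1-a)\sigma\ge\exp\frac{4d_{k+1}(S)-u}{\gamma}\ge\psi_k(S)\exp\frac{3u-4K_*v}{\gamma}
\ge\psi_k(S)+3u-\frac{4K_*Ev}{\gamma}.
\]
Adding $\ell-2u$ gives \eqref{eq:goal}.
\end{proof}

We now let the statuses vary. The key point is that, on vectors supported in $\V_l$, the Lyapunov function does not involve the statuses of agents $1,\dots,l-1$. Put $c_l=5/\lambda(\V_l)=5\rho^{2^{N-l+1}-1}$.

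\begin{lemma}\label{lm:diss}
Let $l\in\V$. Let $z(k)\in[0,1]^N$, $k\ge p$, vanish outside $\V_l$ and satisfy $z(k+1)\le B(k)z(k)+e(k)$ with $e(k)\ge0$. Put $S_k^\theta=\{i:z_i(k)>\theta\}$ and
\[
D_k=\frac1{\mu_l(k)}\int_{z_1(k)}^\infty\big(R_k(S_k^\theta)+R_k(\bar S_k^\theta)\big)\,d\theta .
\]
Then, for all $q\ge p$,
\[
z_l(q)+\sum_{k=p}^{q-1}D_k\le c_l\Bigg(\sum_{i}z_i(p)+\sum_{k=p}^{q-1}\bigg(\nu_k+\sum_{i\ge l}\frac{\mu_i(k)}{\mu_l(k)}e_i(k)\bigg)\Bigg).
\]
\end{lemma}

\begin{proof}
We may set $e_i(k)=0$ for $i<l$, because $z_i(k+1)=0$ there. Let
\[
W_k=U_{\mu(k),k}(z(k))/\mu_l(k).
\]
By Lemma \ref{lm:sub}, every $g\in\mathcal P_{\mu,k}$ satisfies $0\le g\le2\mu$. Hence $W_p\le2\sum_iz_i(p)$ and, by Lemma \ref{lm:step},
\begin{equation}\label{eq:frozen}
\frac{U_{\mu(k),k+1}(z(k+1))}{\mu_l(k)}\le W_k-\lambda(\V_l)D_k+2\sum_{i\ge l}\frac{\mu_i(k)}{\mu_l(k)}e_i(k).
\end{equation}

Let $S\subseteq\V_l\cap\V_2$ be nonempty. In $F_\mu(S)$ the terms with index $i<l$ cancel. Write $\psi_{k+1}(S)\lambda(S)$, which is at most $E/\rho\le1$, as a multiple of $\mu_N=1$. By \eqref{eq:geom}, $F_{\mu,k+1}(S)$ is then a linear combination of $\mu_l,\dots,\mu_N$ whose coefficients do not depend on $\mu$ and have absolute sum at most $5$. By \eqref{eq:U}, the same is true of $U_{\mu,k+1}(z(k+1))$; the term $G_\mu(\emptyset)z_1$ is present only when $l=1$.

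For $i\ge l$, the ratio $\mu_i/\mu_l$ is a product of ratios $\mu_{j+1}/\mu_j\in(0,1]$, so it changes by at most $\nu_k$ between $k$ and $k+1$. Therefore $W_{k+1}$ exceeds the left side of \eqref{eq:frozen} by at most $5\nu_k$.

Finally, $W_q\ge\lambda(\V_l)z_l(q)$ by \eqref{eq:U}. For $l=1$ this uses $G_\mu(\emptyset)\ge\mu_1\lambda(\V_2)$. For $l\ge2$ it uses $F_{\mu,q}(S)\ge\mu_l\lambda(\{l\})$ whenever $l\in S$. Summing over $k$ and dividing by $\lambda(\V_l)$ completes the proof.
\end{proof}

Next we compare each agent with those ranked above it. Put
\[
H_0(k)=0,\qquad H_l(k)=\max_{j\le l}y_j(k),\qquad Y_l=(2+\nu)\prod_{j=1}^l(2Nc_j).
\]

\begin{lemma}\label{lm:max}
Let $y(p)\in[0,1]^N$. Then each sequence $H_l(k)$ converges. If $l\ge2$ and $[p_n,q_n)$ are disjoint intervals in $[p,\infty)$ with $f_l(p_n,q_n)\ge1$, then
\begin{equation}\label{eq:gaps}
\sum_n\big(H_l(q_n)-H_{l-1}(q_n)\big)\le3Y_l/\gamma .
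\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $X_l=\sum_{k\ge p}(H_l(k+1)-H_l(k))^+$. We show by induction that $X_l+2+\nu\le Y_l$, which implies that the bounded sequence $H_l$ converges. The case $l=0$ is trivial. For $l\ge1$ put
\[
z(k)=\big(y(k)-H_{l-1}(k)\one\big)^+,\qquad \delta_k=\big(H_{l-1}(k)-H_{l-1}(k+1)\big)^+ .
\]
Then $z(k)$ vanishes outside $\V_l$, and $z_l=H_l-H_{l-1}$. Also $z(k+1)\le B(k)z(k)+\delta_k\one$ and $\sum_k\delta_k\le X_{l-1}+1$. Lemma \ref{lm:diss} gives
\begin{equation}\label{eq:Dsum}
\sum_{k\ge p}D_k\le c_l\big(N+\nu+N(X_{l-1}+1)\big)\le Nc_lY_{l-1}=Y_l/2 .
\end{equation}
Since $z_l(k)\ge z_1(k)$, we have
\[
y_l(k+1)-H_l(k)\le\sum_jb_{lj}(k)\big(z_j(k)-z_l(k)\big)^+
=\int_{z_l(k)}^\infty\sum_{j\in S_k^\theta}b_{lj}(k)\,d\theta\le D_k .
\]
Thus $X_l\le X_{l-1}+Y_l/2$. As $Y_{l-1}\le Y_l/2$, the induction is complete.

\emph{Step 2.} Let $l\ge2$, so that $z_1(k)=0$. For $\theta>0$, let $\chi_k(\theta)$ be the $k$-th summand of \eqref{eq:cut} evaluated on the sets $S_k^\theta$ and $S_{k+1}^\theta$. The storage term satisfies
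\begin{align*}
\int_0^\infty\mu_{S^\theta_{k+1}\setminus S^\theta_k}(k)\,d\theta
&=\sum_{i\ge l}\mu_i(k)\big(z_i(k+1)-z_i(k)\big)^+\\
&\le\sum_{i,j}\mu_i(k)b_{ij}(k)\big(z_j(k)-z_i(k)\big)^++N\mu_l(k)\delta_k\\
&=\int_0^\infty R_k(\bar S_k^\theta)\,d\theta+N\mu_l(k)\delta_k .
\end{align*}
Together with $Q_k\le R_k/\gamma$ and \eqref{eq:Dsum}, this gives
\[
\sum_{k\ge p}\int_0^\infty\chi_k(\theta)\,d\theta\le\frac{Y_l}{2\gamma}+NY_{l-1}\le\frac{Y_l}{\gamma}.
\]
Let $\zeta_n=\min_{p_n\le k\le q_n}z_l(k)$. For $0<\theta<\zeta_n$, the sets $S_k^\theta$, $p_n\le k\le q_n$, are admissible in \eqref{eq:cut}, so $\sum_{k=p_n}^{q_n-1}\chi_k(\theta)\ge1$. Hence $\sum_n\zeta_n\le Y_l/\gamma$.

The difference $z_l(q_n)-\zeta_n$ is at most the sum of the upward increments of $z_l$ during $[p_n,q_n)$. All upward increments of $z_l$ together sum to at most $X_l+\sum_k\delta_k\le2Y_l$. This proves \eqref{eq:gaps}.
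\end{proof}

The last lemma deals with agents whose flow is bounded.

\begin{lemma}\label{lm:sep}
Suppose that agent $l\ge2$ does not receive a persistent flow, and let $\varepsilon>0$. For every sufficiently large $p$ there is $y(p)\in\{0,1\}^N$ such that $y_l(k)\ge1-\varepsilon$ and $y_j(k)\le\varepsilon$ for all $j<l$ and all $k\ge p$.
\end{lemma}

\begin{proof}
\emph{Step 1.} A diagonal argument applied to the minimizers in \eqref{eq:cut} gives sets $l\in S_k\subseteq\V_l$, $k\ge0$, with
\begin{equation}\label{eq:finite}
\sum_{k\ge0}\frac{Q_k(S_k)+\mu_{S_{k+1}\setminus S_k}(k)}{\mu_l(k)}<\infty .
\end{equation}
We claim that the corresponding sums in the opposite direction are finite too, that is,
\begin{equation}\label{eq:both}
\sum_{k\ge0}\omega_k<\infty,\qquad\text{where}\quad
\omega_k=\frac{R_k(S_k)+R_k(\bar S_k)+\mu_{S_k\triangle S_{k+1}}(k)}{\mu_l(k)} .
\end{equation}
The terms $R_k(S_k)$ are handled by Lemma \ref{lm:sample}. For the others, note that for $i\ge l$ and $0\le\phi_k\le C$, summation by parts gives
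\begin{equation}\label{eq:abel}
\Bigg|\sum_{k=0}^{q-1}\frac{\mu_i(k)}{\mu_l(k)}(\phi_{k+1}-\phi_k)\Bigg|\le C(1+\nu).
\end{equation}
Let $\phi_k$ be the indicator of $i\in S_k$. The positive terms in \eqref{eq:abel} are summable by \eqref{eq:finite}, so the negative terms are summable as well. This handles $S_k\triangle S_{k+1}$. Next let $\phi_k=d_k(S_k)$. All statuses are at least $1$, so \eqref{eq:debt} gives
\[
R_k(\bar S_k)\le K_*R_k(S_k)+\phi_{k+1}-\phi_k+\beta_*\,\mu_{S_k\triangle S_{k+1}}(k).
\]
Divide by $\mu_l(k)$, sum, and apply \eqref{eq:abel} with $i=N$. This proves \eqref{eq:both}.

\emph{Step 2.} Start from $y(p)=\one_{S_p}$, and put
\[
\xi(k)=|y(k)-\one_{S_k}|,\qquad e(k)=|B(k)\one_{S_k}-\one_{S_{k+1}}|,\qquad
\delta=\sum_{k\ge p}(\nu_k+\omega_k).
\]
Then $\xi(p)=0$, $\xi(k)\in[0,1]^N$ and $\xi(k+1)\le B(k)\xi(k)+e(k)$. For $j\le l$ we also have $\mu(k)^Te(k)\le\mu_l(k)\omega_k\le\mu_j(k)\omega_k$.

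We show by induction on $j\le l$ that $\xi_j(k)\le(c_1+\dots+c_j)\delta$ for all $k\ge p$. If this holds for the smaller indices, then
$z(k)=(\xi(k)-(c_1+\dots+c_{j-1})\delta\one)^+$ vanishes outside $\V_j$ and satisfies $z(k+1)\le B(k)z(k)+e(k)$. Lemma \ref{lm:diss}, applied with $j$ in place of $l$, gives $z_j(k)\le c_j\delta$, as required. Since $\delta\to0$ as $p\to\infty$, and $l$ is the least element of each $S_k$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1} (i)}

\emph{(Sufficiency)} Suppose that agent $l$ receives a persistent flow. After an affine change of the states, any trajectory lies in $[0,1]^N$. There are infinitely many disjoint intervals on which $f_l\ge1$. By Lemma \ref{lm:max}, the sequence $H_l-H_{l-1}$ converges, and \eqref{eq:gaps} forces its limit to be $0$. The same applies to the trajectory $\one-y$. Therefore
\begin{equation}\label{eq:hull}
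\operatorname{dist}\Big(y_l(k),\ \big[\min_{j<l}y_j(k),\ \max_{j<l}y_j(k)\big]\Big)\to0 .
\end{equation}
If this holds for all $l\ge2$, induction gives $y_l(k)-y_1(k)\to0$ for all $l$. Hence $\Psi(t)\to0$.

\emph{(Necessity)} If some agent $l\ge2$ does not receive a persistent flow, Lemma \ref{lm:sep} with $\varepsilon=1/4$ gives a trajectory with $\Psi(t)\ge1/2$ at all times. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor}]
When $\mu(k)\equiv\one$, a sequence of sets satisfying \eqref{eq:finite} is eventually non-increasing, hence eventually constant. So some agent $l\geq2$ fails to receive a persistent flow if and only if some nonempty $S\subseteq\V_2$ is entered by no persistent arc. If such an $S$ exists, then by \eqref{eq:balance} no persistent arc leaves it either, and $\mathbb G_p$ has no directed spanning tree. If none exists, every agent is reachable from agent $1$ in $\mathbb G_p$.
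\end{proof}

\subsection{Proof of Theorem \ref{thm:1} (ii)}

Suppose that $[p,q)$ contains $n_*$ disjoint rounds $[p_n,q_n)$. We may assume that $y(p)$ has minimum $0$ and maximum $1$. Summing \eqref{eq:gaps} over $l\ge2$ and using $Y_{l-1}\le Y_l/2$ gives
\[
\sum_n\Big(\max_iy_i(q_n)-y_1(q_n)\Big)\le6Y_N/\gamma .
\]
Add the same inequality for $\one-y$. Since $\Psi$ is non-increasing, we get $n_*\Psi(qL)\le12Y_N/\gamma$. Now
\[
Y_N=(2+\nu)(10N)^N\rho^{2^{N+1}-2-N}
\]
and $\rho\ge10/\gamma$, so $24Y_N/\gamma\le n_*$. Thus $\Psi(qL)\le\Psi(pL)/2$. Applying this $\lceil\log_2\epsilon^{-1}\rceil$ times proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:1} (iii)}

Write $\Phi(t,s)=A(t-1)\cdots A(s)$. By a diagonal argument there are $k_n\to\infty$ such that $\Phi(k_nL,s)$ converges to a stochastic matrix $P(s)$ for every $s$. Since $\Psi$ is monotone, $x(t_0)$ leads to consensus exactly when $P(t_0)x(t_0)\in\mathbb R\one$. These states form the subspace $\ker P(t_0)\oplus\mathbb R\one$, whose codimension is $\operatorname{rank}P(t_0)-1$. We must therefore compute the rank of the chain, a notion studied in \cite{BMSM}.

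Let $J$ consist of agent $1$ and the $r$ agents that do not receive a persistent flow. By \eqref{eq:hull} and induction on $l$, a vector in the range of $P(t_0)$ that vanishes on $J$ is zero. Hence $\operatorname{rank}P(t_0)\le r+1$.

Conversely, fix a small $\varepsilon$ and a large $p$. Let $y^{(1)}=\one$, and for $l\in J\setminus\{1\}$ let $y^{(l)}$ be the initial state given by Lemma \ref{lm:sep}. The matrix $[(P(pL)y^{(l)})_j]_{j,l\in J}$ has entries in $[0,1]$. Its diagonal entries are at least $1-\varepsilon$, and those above the diagonal are at most $\varepsilon$. It is nonsingular once $\varepsilon$ is small in terms of $N$, so $\operatorname{rank}P(pL)\ge r+1$. For $t_0\ge pL$, the identity $P(pL)=P(t_0)\Phi(t_0,pL)$ gives the same bound for $P(t_0)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:2}}\label{se:proof2}

\subsection{Technical Preliminaries}

Part (i) rests on the following lemma, proved in Appendix B.

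\begin{lemma}\label{lm:seq}
Suppose that a sequence $\alpha(k)\in(0,1]$ is not comparable to any sequence of bounded variation. Then there are $s_1<t_1<s_2<t_2<\cdots$ with $\sum_n\alpha(s_n)<\infty$ and $\sum_n\alpha(t_n)=\infty$.
\end{lemma}

For part (ii), fix positive statuses $\mu_i$. For $i\ne j$ and $\kappa>0$, the \emph{merge} $M_{ij}^\kappa$ is the stochastic matrix that replaces both $x_i$ and $x_j$ by
\[
\frac{\kappa\mu_ix_i+\mu_jx_j}{\kappa\mu_i+\mu_j}
\]
and leaves the other states unchanged. Its \emph{bias} is $\max\{\kappa,1/\kappa\}$. If a merge $M$ has bias at most $K$, then $A=(I+M)/2$ has diagonal entries at least $1/2$ and satisfies $\mu_ja_{ji}=\kappa\mu_ia_{ij}$. Any sequence of such matrices therefore satisfies \eqref{eq:balance} with $L=1$ and $\beta=0$. Moreover $A^T\to M$ as the integer power $T$ tends to infinity, because $M^2=M$.

\subsection{Proof of Theorem \ref{thm:2} (i)}

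\emph{(Sufficiency)} Passing to a comparable status sequence changes every $Q_k(S)$ and every capacity by a bounded factor. Assumption \ref{ass:2} is preserved with new constants, and the same agents receive persistent flows. So Theorem \ref{thm:1}(i) applies.

\emph{(Necessity)} Suppose that each ratio $\mu_{l+1}/\mu_l$, $2\le l<N$, is comparable to a sequence of bounded variation. Capping these sequences at $1$ and using them as ratios gives a comparable status sequence that satisfies Assumption \ref{ass:3}. Hence, if no such status sequence exists, Lemma \ref{lm:seq} applies to $\alpha=\mu_{l+1}/\mu_l$ for some $2\le l<N$.

Define the off-diagonal weights at the first time of window $k$ as follows:
\begin{itemize}
\item $a_{i1}=1/2$ for every $i\notin\{1,l,l+1\}$;
\item $a_{l+1,1}=1/2$ if $k=s_n$ for some $n$;
\item $a_{l+1,l}=1/2$ and $a_{l,l+1}=\alpha(k)/2$ if $k=t_n$ for some $n$.
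\end{itemize}
All other off-diagonal weights in the window are zero, and the diagonal makes each matrix stochastic. Since $\mu_lw_{l,l+1}=\mu_{l+1}w_{l+1,l}$, and all other arcs start at agent $1$, Assumptions \ref{ass:1} and \ref{ass:2} hold with $\eta=1/2$, $K=1$ and $\beta=0$.

The choice $S_k\equiv\{l,l+1\}$ in \eqref{eq:cut} gives $f_l(0,q)\le\frac12\sum_n\alpha(s_n)$, so agent $l$ does not receive a persistent flow. On the other hand, all entries in the first column of $B(t_n)\cdots B(s_n)$ are at least $\alpha(t_n)/4$. This product therefore multiplies $\Psi$ by at most $1-\alpha(t_n)/4$. Since $\sum_n\alpha(t_n)=\infty$, global consensus holds, and the equivalence fails. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:2} (ii)}

The idea is that one agent of very low status, shuttling between two others, squares the bias available to them. Put $\kappa_m=K^{2^{N-m}}$ and $n=\lfloor\kappa_3/4\rfloor$. For $m=3,\dots,N$ we construct statuses $1=\mu_1=\mu_2=\mu_3\ge\dots\ge\mu_m>0$ and a finite list $\Pi_m$ of merges on $m$ agents, each of bias at most $\kappa_m$, such that:
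\begin{enumerate}
\item[(a)] $\Pi_m$ contains $M_{1j}^1$ for $3\le j\le m$, and contains $M_{23}^1$ at a later position than $M_{13}^1$;
\item[(b)] running $\Pi_m$ $n$ times from $(1,0,\dots,0)^T$ gives a state with $x_1-x_2>1/2$.
\end{enumerate}

For $m=3$, apply $M_{13}^{\kappa_3},M_{13}^1,M_{23}^{\kappa_3},M_{23}^1$ in this order. The second and fourth merges act on equal states and change nothing. Each of $x_1$ and $x_2$ moves by at most $1/(\kappa_3+1)$ per run, which gives (b).

Given $\Pi_m$, add agent $m+1$ with a small status $\delta$, and put $M_{1,m+1}^1$ at the front of the list. Replace each $M_{ij}^\kappa$ with $\kappa\ne1$ by a block of $h$ repetitions of the pair
\[
M_{i,m+1}^{\sqrt\kappa},\qquad M_{j,m+1}^{1/\sqrt\kappa}.
\]
The new list satisfies (a), and its biases are at most $\sqrt{\kappa_m}=\kappa_{m+1}$. Both merges of the pair preserve
\[
\sqrt\kappa\,\mu_ix_i+\mu_jx_j/\sqrt\kappa+\delta x_{m+1},
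\]
and their product, restricted to these three agents, has a positive column. So, as $h\to\infty$, the block tends to the map that replaces the three states by their mean with weights $\sqrt\kappa\,\mu_i$, $\mu_j/\sqrt\kappa$ and $\delta$. As $\delta\to0$, the first $m$ rows of this map tend to $[\,M_{ij}^\kappa\ \ 0\,]$, and those of $M_{1,m+1}^1$ tend to $[\,I\ \ 0\,]$. The strict inequality in (b) is therefore preserved if $\delta$ is chosen small and then $h$ large.

Finally, replace every merge $M$ in $\Pi_N$ by $h'\ge4$ steps of $(I+M)/2$, with $h'$ large enough to keep (b). Repeat the resulting list periodically and divide all statuses by $\mu_N$. This network satisfies Assumptions \ref{ass:1} and \ref{ass:2} with the stated parameters.

It remains to check that each period is a round. For $j\ge3$, the steps replacing $M_{1j}^1$ have $a_{j1}\ge1/4$, so $f_j\ge1$ on the period. For agent $2$, send one unit from agent $1$ to agent $3$ during the steps replacing $M_{13}^1$. Store it there, where the capacity is $\mu_3/\mu_2=1$, and deliver it during the steps replacing $M_{23}^1$, which have $a_{23}=1/4$. \hfill$\square$

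\section{Discussions}\label{se:discussion}

Statuses can often be read off the weights. If the graph of a window is strongly connected, its Laplacian has a positive left null vector, and weighting by this vector balances every cut exactly. Assumptions \ref{ass:2} and \ref{ass:3} therefore hold whenever these null vectors are comparable to vectors with a fixed order and monotone ratios. They also hold, with $L=1$, for Metropolis weights $a_{ij}(t)=s_{ij}(t)\exp(-(h_j-h_i)^+/\tau(t))$ with $h_1\le\dots\le h_N$, any non-increasing temperature $\tau(t)>0$, and any symmetric proposal weights $s_{ij}(t)$. In that case one takes $\mu_i(t)=\exp((h_N-h_i)/\tau(t))$ for $i\ge2$.

The next example shows that neither the persistent graph nor the fixed cuts determine consensus in our class. For $N=3$ it is a discrete-time variant of an example in \cite[Section 3.2]{MG}.

\begin{example}
Let $N\ge3$ and $L=1$, and choose integers $0=T_0<T_1<\cdots$. For $T_n\le t<T_{n+1}$, let $i=1$ if $n$ is even and $i=2$ if $n$ is odd, and set
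\[
a_{ji}(t)=\frac1N,\qquad a_{ij}(t)=\frac1{N(t+1)},\qquad j=3,\dots,N .
\]
The other off-diagonal weights vanish. Assumptions \ref{ass:1}--\ref{ass:3} hold with $\mu(t)=(t+1,t+1,1,\dots,1)^T$, $\eta=2/N$, $K=1$ and $\beta=0$. Agents $3,\dots,N$ receive persistent flows directly from agents $1$ and $2$.

For agent $2$, take $S_t=\{2\}$ in the even blocks and $S_t=\V_2$ in the odd blocks. Only storage arcs cross this cut, so
\[
f_2(0,q)\le(N-2)\sum_{n\text{ odd}}\frac1{T_n}.
\]
Conversely, for each odd $n$ the path $(1,T_n-1)\to(3,T_n-1)\to(3,T_n)\to(2,T_n)$ can carry $1/(N(T_n+1))$, and these paths share no arc. By Theorem \ref{thm:1}, global consensus holds if and only if $\sum_{n\ge1}1/T_n=\infty$.

Thus $T_n=n$ gives consensus and $T_n=n^2$ does not. The two networks have the same strongly connected persistent graph, and in both $\sum_tQ_t(S)/\mu_2(t)=\infty$ for every nonempty proper $S$. Neither is arc-balanced, cut-balanced or approximately reciprocal, because up to time $t$ agent $3$ receives total weight $t/N$ and exerts only $O(\log t)$. For $N\ge4$ the slow divergence condition of \cite{MG}, written for these weights, fails as well. It requires $\sum_p\mathbf r(t_p)^{-\lfloor N/2\rfloor}=\infty$, whereas here the reciprocity ratio $\mathbf r(t)$ grows linearly and $t_p\ge p$.
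\end{example}

Theorem \ref{thm:1} has three limitations. It keeps the lower bound on the self-weights, which cannot simply be dropped \cite[Example 2]{Xia}. It needs a fixed ranking, so it does not contain the sufficient condition of \cite{MG}, where the direction of the imbalance may change arbitrarily. And for cut-balanced networks with equal statuses, $n_*$ does not improve the constant in \cite[Theorem 2(ii)]{Xia}. Theorem \ref{thm:2}(ii) shows that the doubly exponential growth is the price of a bound that is uniform in the statuses.

\section{Conclusions}\label{se:conclusion}

For networks with self-weights bounded away from zero, we have extended the persistent graph criterion to a one-sided weighted balance condition, with ordered statuses whose ratios have bounded variation. In this class, maximum flows with storage decide consensus, bound the convergence time, and count the directions of disagreement that survive from late initial times. Up to comparability, the regularity assumed of the statuses is necessary for the criterion. It remains open which criterion should replace it when the ranking of the agents changes infinitely often.

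\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lm:sample}}

Expand $b_{ij}(k)$ as a sum over index paths of length $L$ from $i$ to $j$. The constant path gives $b_{ii}(k)\ge\eta^L$. For $i\ne j$, the $L$ paths with exactly one jump give $b_{ij}(k)\ge\eta^{L-1}w_{ij}(k)$. This proves the lower bound on $R_k(S)$.

Write $\mu=\mu(k)$ and let $t$ lie in window $k$. For $j\ge2$, inequality \eqref{eq:balance} with $S=\{j\}$ gives
\[
\sum_i\mu_ia_{ij}(t)\le\mu_j+KL\mu_j+\beta\le\Lambda\mu_j .
\]
For $j=1$ the left side is at most $N\mu_1$. Hence $\mu^TA(t)\le\Lambda\mu^T$.

Every index path from $S$ to $\bar S$ has a step from $S$ to $\bar S$. Sum over the position of such a step, and use the unit row sums for the factors to its right. This gives
\[
R_k(S)\le\sum_{t=kL}^{kL+L-1}\ \sum_{i\in S,\,j\notin S}\big(\mu^TA(kL+L-1)\cdots A(t+1)\big)_i\,a_{ij}(t)\le\Lambda^{L-1}Q_k(S),
\]
where an empty product is the identity. \hfill$\square$

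\subsection*{B. Proof of Lemma \ref{lm:seq}}

Fix $C>1$ and a time $\tau_0$. Let $\tau_{m+1}$ be the first $k>\tau_m$ with $\alpha(k)/\alpha(\tau_m)\notin(1/C,C)$. Consider the sequence equal to $\alpha(k)$ before $\tau_0$ and to $\alpha(\tau_m)$ on $[\tau_m,\tau_{m+1})$. It is comparable to $\alpha$, so it has infinite variation. In particular all $\tau_m$ are finite. Since it is bounded, its upward jumps have infinite sum.

It follows that $\sum\alpha(\tau_{m+1})=\infty$ over the indices $m$ with $\alpha(\tau_{m+1})\ge C\alpha(\tau_m)$. The same holds after restricting to the even or to the odd ones among them. From that parity class select finitely many indices for which the sum lies in $[1,2]$. The pairs $(s,t)=(\tau_m,\tau_{m+1})$ so obtained follow one another strictly, and they satisfy $\sum\alpha(t)\ge1$ and $\sum\alpha(s)\le2/C$.

Carry this out for $C=2,4,8,\dots$, each time choosing $\tau_0$ beyond all pairs already selected. The resulting pairs have the required properties. \hfill$\square$

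\end{document}
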